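# Parent divorcing in random order for BN2O networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A BN2O network is a two-level Bayesian network whose bottom nodes are noisy-or gates. Parent divorcing replaces each gate by a chain of small gates, and the resulting treewidth depends on the order of the parents. Savicky and Vomlel proved that no order gives a smaller treewidth than rank-one decomposition. We prove that on every network a random order is within a logarithmic factor of the worst one. If the network has $N$ edges and the worst order gives treewidth $T$, then a uniformly random order gives treewidth $\Omega(T/\ln(2+N/T))$ with probability $1-\exp(-\Omega(T))$. This holds when the gates are ordered separately and when they follow one common order, $T$ being the worst case of the same kind. For separate orders we also prove the bound $\Omega(\sqrt T)$, with probability $1-\exp(-\Omega(\sqrt T))$. A construction shows that for separate orders the larger of the two bounds is optimal up to a constant factor. For a common order, the first bound is optimal when $N\le T2^{\sqrt T}$.

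## 1 Introduction

In a BN2O network, each node of the bottom level is a noisy-or of some nodes of the top level. A gate with many parents has a large probability table, so the network is usually transformed before it is triangulated. Two such transformations are parent divorcing (PD) [9] and rank-one decomposition (ROD) [5, 11]. The cost of junction tree inference is exponential in the treewidth $tw$ of the transformed graph, since the total table size is at least $2^{tw+1}$.

Savicky and Vomlel [12] proved that the base ROD (BROD) graph is a minor of the PD graph. Its treewidth is therefore a lower bound on the treewidth of the PD graph. Their definition of the PD graph lists the parents of each gate in an unspecified order, and their bound holds for all orders. We ask how far it can be improved for a typical order. This is the relevant case when parent lists are written without regard to the rest of the network.

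Earlier work concerns the best order and particular bad examples. An order derived from a tree decomposition increases the treewidth by only a constant factor, as is known from the splitting of long clauses [10, 7]. Markov and Shi [8] observed that careless splitting of nodes can greatly increase the treewidth, and showed how to avoid this. The closest result is due to Chew, de Colnet, Slivovsky, and Szeider [3]. They proved that two parity chains on the same variables, in a random relative order, have linear treewidth with high probability. Our bounds apply to every network.

In Section 2 we consider two modes of ordering: a separate order for each gate, or one common order of the top level. Let $T$ be the largest treewidth of a PD graph in the given mode, and let $N$ be the number of edges of the network. We bound $T$ from above by a separator parameter that does not depend on the order. In Section 3 we use the same parameter to show that a random order gives treewidth
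$$\Omega\!\left(\frac{T}{\ln(2+N/T)}\right)\ \text{ in both modes,}\qquad \Omega(\sqrt T)\ \text{ in the separate mode,}$$
with probability tending to one as $T$ grows. In the separate mode, $T$ may also be replaced by the treewidth of the untransformed moral graph minus the largest number of parents. Thus, apart from this additive term, divorcing in separate random orders gains at most a logarithmic factor in treewidth over using no transformation.

In Section 4 we construct networks that attain the bounds. We also apply the bounds to randomly generated networks of the kind used in [12, 13].

## 2 Parent orders in BN2O networks

We work with tree decompositions, which give the same treewidth as triangulations. Taking minors and subdividing edges do not increase the treewidth; see, e.g., [1]. For a set $D$ of nodes, $\partial D$ is the set of nodes outside $D$ with a neighbor in $D$. The letter $c$ denotes a positive absolute constant, which may differ between statements.

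**Definition 1.** A BN2O graph is a bipartite graph $G=(U\cup V,E)$ with top level $U$, bottom level $V$, and $E\subseteq U\times V$. The set of parents of $v\in V$ is $pa(v)$. We write $N=|E|$ and $\Delta=\max_v|pa(v)|$. The moral graph $G_M$ is obtained by making each set $pa(v)\cup\{v\}$ complete.

We assume $N\ge1$ and remove isolated nodes. Paths, components, and treewidth of $G$ refer to its undirected version, which is isomorphic to the BROD graph of [12].

**Definition 2.** A parent order $\pi$ lists the parents of each $v\in V$ as $u_1,\dots,u_d$. The PD graph $G_\pi$ contains the following for each $v$. If $d\ge2$, put $w_1=u_1$ and $w_d=v$, add new nodes $w_2,\dots,w_{d-1}$, and add the triangles $\{w_{j-1},u_j,w_j\}$ for $j=2,\dots,d$. If $d=1$, add the edge $\{u_1,v\}$.

This is the moralized graph of [12, Definition 11].

**Definition 3.** The *key* of an edge $(u,v)$ is the edge itself in the *separate mode*, and is the node $u$ in the *common mode*. A linear order of the keys induces a parent order by sorting the edges at each bottom node. A *random order* is induced by a uniformly random order of the keys. We denote by $T$ the maximum of $tw(G_\pi)$ over all orders of the keys.

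In the separate mode, a random order consists of independent uniform orders of the sets $pa(v)$. In both modes, a key determines a top node, and the edges at one bottom node have distinct keys. Statements apply to both modes unless a mode is named.

**Definition 4.** The *chain graph* $C_\pi$ has node set $U\cup E$. Each $(u,v)\in E$ is adjacent to $u$. For each $v\in V$, the edges $e_1,\dots,e_d$ at $v$ form a path in the order $\pi$, called the *chain* of $v$.

**Lemma 1.** *We have $tw(G)\le tw(C_\pi)\le tw(G_\pi)\le 2\,tw(C_\pi)+1$.*

*Proof.* Contracting the chains gives $G$, as in [12, Lemma 1].

To obtain $C_\pi$ from $G_\pi$, consider a node $v$ with $d\ge2$. Delete the edges $\{w_{j-1},u_j\}$, rename $w_j$ as $e_j$ for $j\ge2$, and subdivide $\{u_1,e_2\}$ by $e_1$. If $d=1$, rename $v$ as $e_1$.

For the last inequality, take a tree decomposition of $C_\pi$. Replace $e_j$ by $w_{j-1},w_j$ for $j\ge2$. Replace $e_1$ by $u_1$ if $d\ge2$, and by $v$ otherwise. Each node of $G_\pi$ now occupies the bags of a connected subgraph of $C_\pi$. The $j$-th triangle lies in a bag that contained $e_j$ and $u_j$. Hence we have a tree decomposition of $G_\pi$ with bags at most twice as large. □

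The next lemma is standard [4, Section 7.6].

**Lemma 2.** *Let $X$ be a set of nodes of a graph $H$. There is a set $Z$ of at most $tw(H)+1$ nodes such that each component of $H-Z$ contains at most $|X|/2$ nodes of $X$. These components can be colored 0 and 1 so that each color contains at most $2|X|/3$ nodes of $X$.*

We now describe separators of $G$ that remain useful under every order.

**Definition 5.** Let $S\subseteq U\cup V$. The *contacts* of a component $D$ of $G-S$ are the edges between $D$ and $S\cap V$. The set $S$ is *admissible* if, for each component, all its contacts have the same key. It is *$X$-balanced* if each component contains at most $3|X|/4$ nodes of $X$. The *sweep number* $\tau$ of $G$ is the least integer such that every nonempty $X\subseteq U$ has an admissible $X$-balanced set of size at most $\tau$.

The set $U$ is always admissible and balanced, so $1\le\tau\le N$.

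**Lemma 3.** *For every order of the keys and every nonempty $X\subseteq U$, there is a set $Z$ of at most $\tau$ nodes such that each component of $C_\pi-Z$ contains at most $3|X|/4$ nodes of $X$.*

*Proof.* Take an admissible $X$-balanced set $S$ with $|S|\le\tau$. Partition the nodes of $C_\pi-(S\cap U)$ into *cells*. The cell of a component $D$ of $G-S$ consists of $D\cap U$ and all edges incident with $D$. If $D$ has contacts, the cell receives their key. An edge with both ends in $S$ is a cell by itself, with its own key. Different cells are adjacent only along the chains of $S\cap V$, and each node of such a chain has the key of its cell.

Choose a key $a$ such that the cells with earlier keys contain at most $|X|/2$ nodes of $X$, and so do the cells with later keys. Let $Z$ consist of $S\cap U$ and, from each chain of $S\cap V$, the first node whose key is not earlier than $a$, if there is one. Each component of $C_\pi-Z$ lies in the earlier cells, in the later cells, or in a single cell. □

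The next two proofs adapt the usual recursive construction of a tree decomposition from separators [4, Section 7.6].

**Theorem 1.** *We have $T\le32\tau+17$.*

*Proof.* Fix $\pi$ and put $w=8\tau+3$. Let $D$ be a set of nodes of $C_\pi$ with $|\partial D|\le w$, and let $H$ be the subgraph induced by $D\cup\partial D$. We show by induction on $|D|$ that $H$ has a tree decomposition with bags of size at most $2w+3$, one of which contains $\partial D$. The case $D=\emptyset$ is trivial. Otherwise choose $x\in D$ and put $A=\partial D\cup\{x\}$.

Suppose that a set $Q$ of at most $w$ nodes meets all paths from $A$ to $U$ in $H$. Let $D'$ consist of the nodes not reachable from $A\setminus Q$ in $H-Q$. Then $D'\subseteq D\setminus\{x\}$ and $\partial D'\subseteq Q$. The reachable nodes are not top nodes, so they induce disjoint paths. Decompose these paths with bags of size at most two, using one empty bag if there are no such nodes. Add $A\cup Q$ to every bag and attach the decomposition for $D'$.

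If there is no such $Q$, Menger's theorem gives $w+1$ disjoint paths from $A$ to a set $X\subseteq U$ of size $w+1$. Take $Z$ from Lemma 3. At most $\tau$ of the paths meet $Z$, so a component of $C_\pi-Z$ contains at most $3(w+1)/4+\tau$ nodes of $A$. Hence each component $D'$ of the subgraph induced by $D\setminus(Z\cup\{x\})$ satisfies
$$|\partial D'|\le 3(w+1)/4+2\tau=w .$$
Attach the decompositions for these components to the bag $A\cup(Z\cap D)$.

Taking all nodes as $D$ gives $tw(C_\pi)\le16\tau+8$. Now apply Lemma 1. □

We will use the following observation twice.

(∗) *In the separate mode, if $S$ is admissible, then each component of $G-(S\cap U)$ contains at most one node of $S\cap V$.*

Indeed, the interior of a shortest path joining two such nodes would lie in a component of $G-S$ with two contacts.

**Theorem 2.** *In the separate mode, $tw(G_M)\le\Delta+5\tau+7$.*

*Proof.* It suffices to decompose the subgraph $M$ of $G_M$ induced by $U$, since the bags $pa(v)\cup\{v\}$ can be attached afterwards. We use the same induction in $M$, for sets $D$ with $|\partial D|\le4\tau+7$.

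Choose $x\in D$, put $X=\partial D\cup\{x\}$, and take an admissible $X$-balanced set $S$ with $|S|\le\tau$. At most one component of $G-(S\cap U)$ contains more than $3|X|/4$ nodes of $X$. If it exists, then by (∗) it contains exactly one $f\in S\cap V$, and we put $P=pa(f)$ and $G'=G-(S\cap U)-f$. Otherwise put $P=\emptyset$ and $G'=G-(S\cap U)$. Each component of $G'$ contains at most $3|X|/4$ nodes of $X$ and at most one node of $P$.

Use the bag $B=X\cup((S\cup P)\cap D)$, of size at most $\Delta+5\tau+8$. Let $D'$ be a component of the subgraph of $M$ induced by $D\setminus B$. Since $D'$ avoids $S\cup P$, the set $D'\cup(\partial D'\setminus S)$ lies in one component of $G'$. As $\partial D'\subseteq B$, we get
$$|\partial D'|\le 3|X|/4+1+\tau\le4\tau+7 ,$$
and the induction applies to $D'$. □

## 3 Lower bounds for random orders

### A bound for both modes

We show that a small separator of a random chain graph can, with high probability, be converted into an admissible set. Fix a nonempty $X\subseteq U$ that has no admissible $X$-balanced set of size less than $\tau$. Write $\mu(D)=|D\cap X|/|X|$. We generate the random order by giving the keys independent uniform *times* in $[0,1]$. Let $s$ be an integer with $1\le s\le\tau/100$.

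**Definition 6.** A *pattern* consists of a set $Y$ of $s$ edges and, for each bottom node $f$ incident with $r_f\ge1$ edges of $Y$, a sequence of $r_f+1$ colors from $\{0,1\}$. Let $S_0$ and $F$ be the sets of top and bottom ends of the edges in $Y$.

For $f\in F$, the times of its edges in $Y$ divide $[0,1]$ into $r_f+1$ intervals. The color sequence defines a function $\chi_f$ that is constant on each interval. A contact $(u,f)$ of a component of $G-(S_0\cup F)$ *shows* the color $\chi_f(\theta)$, where $\theta$ is the time of its key.

The pattern *succeeds* if the components of $G-(S_0\cup F)$ can be colored so that each contact shows the color of its component and each color has $\mu$-weight at most $2/3$.

There are at most $\binom Ns4^s\le(11N/s)^s$ patterns.

**Lemma 4.** *If $tw(C_\pi)<s$, then some pattern succeeds.*

*Proof.* Apply Lemma 2 to $C_\pi$ and $X$, obtaining $Z$ and a coloring. Choose $s$ edges $Y$ such that $Z\subseteq Y\cup S_0$. The nodes of $Y$ cut the chains of $F$ into segments, each of one color. Use these colors in the pattern, coloring empty segments arbitrarily.

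Let $D$ be a component of $G-(S_0\cup F)$. Its top nodes and incident edges form a connected subgraph of $C_\pi-Z$. Give $D$ the color of this subgraph. Each contact of $D$ lies both in this subgraph and in a segment, so it shows that color. □

**Lemma 5.** *Each pattern succeeds with probability at most $\exp(-\Lambda)$, where $\Lambda=\tau/500$.*

*Proof.* Condition on the times of the keys of $Y$. This fixes the functions $\chi_f$. Let $p_f$ be the measure of the set where $\chi_f=1$.

Throughout, $D$ denotes a component of $G-(S_0\cup F)$, and the keys of $D$ are the keys of its contacts. Their top nodes lie in $D$. Hence different components have disjoint sets of keys, and the times of all these keys are still independent and uniform.

For such a key $a$, let $p_a^-$ and $p_a^+$ be the minimum and maximum of $p_f$ over the contacts $(u,f)$ with key $a$. Let $\alpha_a$ be the probability that all these contacts show 1, and $\beta_a$ the probability that they all show 0. Then
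$$\alpha_a\le p_a^-,\qquad \beta_a\le1-p_a^+ .$$
The probability that the contacts agree within every component is
$$\rho=\prod_D\rho_D,\qquad \rho_D=\prod_{a\text{ key of }D}\alpha_a+\prod_{a\text{ key of }D}\beta_a ,$$
where components without contacts are omitted. Success requires agreement, so we may assume $\rho>\exp(-\Lambda)$. We discard keys in four steps. The first three depend only on the conditioned times.

*Step 1.* We have $\rho\le\prod_a(\alpha_a+\beta_a)\le\exp(-\sum_a(p_a^+-p_a^-))$, so $\sum_a(p_a^+-p_a^-)<\Lambda$. For $\varepsilon\in[1/144,1/72]$, divide $F$ into the classes
$$F_0=\{f:p_f\le\varepsilon\},\qquad F_1=\{f:p_f\ge1-\varepsilon\},\qquad F_*=F\setminus(F_0\cup F_1).$$
Call a key *split* if its contacts lead to more than one class. This requires $\varepsilon$ or $1-\varepsilon$ to lie in $[p_a^-,p_a^+]$. The set of such $\varepsilon$ has measure at most $p_a^+-p_a^-$. By averaging, as in the usual threshold rounding of cuts, we can fix $\varepsilon$ with at most $144\Lambda$ split keys. Discard them. Every other key is a 0-key, a 1-key, or a $*$-key, according to its class.

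*Step 2.* If $D$ has at least two keys, the Cauchy–Schwarz inequality gives
$$\rho_D\le\prod_{a\text{ key of }D}(\alpha_a^2+\beta_a^2)^{1/2}.$$
Every factor is at most one. For a $*$-key,
$$\alpha_a^2+\beta_a^2\le\max\{\alpha_a,\beta_a\}\le1-\varepsilon\le\exp(-1/144).$$
Thus at most $288\Lambda$ $*$-keys belong to components that originally had at least two keys. Discard them.

*Step 3.* Suppose that $D$ has $n_0$ 0-keys and $n_1$ 1-keys, with $m=\min\{n_0,n_1\}\ge1$. Then $\rho_D\le\varepsilon^{n_0}+\varepsilon^{n_1}\le\exp(-m)$. In each such component discard the smaller of the two families, breaking ties arbitrarily. This discards at most $\Lambda$ keys.

Say that $D$ has *type* $i\in\{0,1\}$ if it now retains an $i$-key. All its retained keys are then $i$-keys. Denote their number by $n_D$.

*Step 4.* Call a component of type $i$ *wrong* if all its contacts with retained keys show $1-i$. These events are independent, and each has probability at most $\varepsilon^{n_D}$. Put
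$$y_D=\min\{n_D,\,24\Lambda\mu(D)\},\qquad \Xi=\sum_{D\text{ wrong}}y_D .$$
Since $\exp(y_D)-1\le y_D3^{n_D}$ and $3\varepsilon\le1/24$,
$$\mathbb E\exp(\Xi)\le\prod_D\bigl(1+(3\varepsilon)^{n_D}y_D\bigr)\le\exp\Bigl(\sum_Dy_D/24\Bigr)\le\exp(\Lambda),$$
where $D$ ranges over the components of types 0 and 1. Hence $\Pr(\Xi>2\Lambda)\le\exp(-\Lambda)$. It remains to show that the pattern cannot succeed when $\Xi\le2\Lambda$.

Suppose that it does. Discard the retained keys of all wrong components with $y_D=n_D$. There are at most $2\Lambda$ such keys. The other wrong components have total weight at most $2\Lambda/(24\Lambda)=1/12$.

Let $S$ consist of $S_0$, $F_*$, and the top nodes of all discarded keys. Then
$$|S|\le2s+435\Lambda<\tau .$$

The set $S$ is admissible. Indeed, suppose that a component $K$ of $G-S$ has an edge to $S\cap V=F_*$. The key of this edge was not discarded, so it is a $*$-key and is the only key of its component $D$. All contacts of $D$ then lead to $F_*$. Therefore $K\subseteq D$, and all contacts of $K$ have this key.

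The set $S$ is also $X$-balanced. A component $K$ of $G-S$ that avoids $F$ lies in one $D$, so $\mu(K)\le2/3$. Now let $K$ contain a node of $F_i$, where $i\in\{0,1\}$. A path in $G-S$ can enter or leave a component $D$ only through contacts whose keys were not discarded. Thus $K$ consists of nodes of $F_i$ and of parts of components of type $i$ that still retain a key. Each of these components has color $i$ or is one of the remaining wrong components. Hence $\mu(K)\le2/3+1/12=3/4$.

This contradicts the choice of $X$. □

**Theorem 3.** *For every BN2O graph, a random order $\pi$ satisfies*
$$tw(G_\pi)\ge tw(C_\pi)\ge\frac{c\,\tau}{\ln(2+N/\tau)}$$
*with probability at least $1-\exp(-\tau/1000)$.*

*Proof.* Put $r=N/\tau\ge1$, $\gamma=10^{-5}$, $\sigma=\gamma\tau/\ln(2+r)$, and $s=\lfloor\sigma\rfloor$. We prove $tw(C_\pi)\ge\sigma/2$. If $s=0$, this follows from $tw(C_\pi)\ge1$. Otherwise $1\le s\le\tau/100$. Since $z\ln(11N/z)$ increases on $(0,N]$,
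$$s\ln\frac{11N}{s}\le\sigma\ln\frac{11\,r\ln(2+r)}{\gamma}\le\gamma\tau\Bigl(2+\ln\frac{11}\gamma\Bigr)\le\frac{\tau}{1000}.$$
By Lemmas 4 and 5, the probability of $tw(C_\pi)<s$ is at most $\exp(\tau/1000-\tau/500)$. Finally, $s\ge\sigma/2$. □

**Corollary 1.** *Let $t=T$. In the separate mode, we may instead take $t=tw(G_M)-\Delta$, provided this is positive. With probability at least $1-\exp(-ct)$, a random order satisfies*
$$tw(G_\pi)\ge\frac{c\,t}{\ln(2+N/t)} .$$

*Proof.* Theorems 1 and 2 give $\tau\ge t/49$, and $\ln(2+49N/t)\le7\ln(2+N/t)$. □

As an example, consider the *flower* with $m$ petals. It has a bottom node $f$ with $2m$ parents. The parents are paired, and each pair has one further common child. Take $X=U$. An $X$-balanced set that avoids $f$ contains at least $m/2$ top nodes. An admissible set that contains $f$ meets every petal. Hence $\tau\ge m/2$, while $N=4m$.

By Theorem 3, a random chain graph of the flower has treewidth at least $cm$ with probability at least $1-\exp(-m/2000)$. The BROD graph has treewidth two. This is a gap of the kind found in [3], and we use it in the next bound.

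### A bound independent of the network size

In this subsection the mode is separate.

**Definition 7.** For $f\in V$, let $\nu(f)$ be the least size of a set $R_f\subseteq U$ such that each component of $G-R_f-f$ contains at most one parent of $f$. Put $\nu=\max_f\nu(f)$.

**Lemma 6.** *We have $\tau\le(tw(G)+1)(\nu+3)$.*

*Proof.* Given $X\subseteq U$, apply Lemma 2 to $G$ and obtain $Z$. Put $F=Z\cap V$ and $S_1=Z\cup\bigcup_{f\in F}R_f$.

Form a multigraph whose nodes are the elements of $F$ and the components of $G-S_1$, and whose edges are the contacts. A cycle through $f$, even of length two, would connect two parents of $f$ in $G-R_f-f$. So the multigraph is a forest. Consequently, the components with at least two contacts have at most $2|F|$ contacts altogether.

Add the top ends of these contacts to $S_1$. The resulting set is admissible and $X$-balanced, and has at most $|Z|+|F|(\nu+2)$ nodes. □

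We use the following theorem of Gallai [6]. An *$A$-path* is a path with two distinct ends in $A$ and no inner node in $A$. If the largest number of node-disjoint $A$-paths in a graph is $m$, then some set of at most $2m$ nodes meets all $A$-paths.

**Lemma 7.** *A random order satisfies $tw(C_\pi)\ge c\nu$ with probability at least $1-\exp(-c\nu)$.*

*Proof.* Assume $\nu\ge1$, choose $f$ with $\nu(f)=\nu$, and fix the orders at all other bottom nodes. Let $H$ be $C_\pi$ without the chain of $f$. Let $m$ be the largest number of disjoint $pa(f)$-paths in $H$, and take $Z$ from Gallai's theorem. Each component of $H-Z$ contains at most one parent of $f$.

Let $R$ consist of $Z\cap U$ and those parents of $f$ whose component in $H-Z$ is adjacent to a node of $Z\cap E$. Nodes of $E$ have degree at most three, so $|R|\le3|Z|\le6m$.

If two parents of $f$ were connected in $G-R-f$, they would be joined by a path in $H-R$. This path must meet $Z$, and its first node in $Z$ belongs to $E$. Its starting node would then be in $R$, a contradiction. Hence $m\ge\nu/6$.

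Fix $m$ disjoint $pa(f)$-paths in $H$. Each has at least two inner nodes. Together with the chain of $f$, they contain a subdivision of a chain graph of the flower with $m$ petals. The order of their $2m$ ends at $f$ is uniformly random, so the bound for the flower applies. □

**Theorem 4.** *In the separate mode, let $t$ be as in Corollary 1. A random order satisfies $tw(G_\pi)\ge tw(C_\pi)\ge c\sqrt t$ with probability at least $1-\exp(-c\sqrt t)$.*

*Proof.* Since $\tau\ge t/49$, it suffices to prove the statement with $\tau$ in place of $t$. For $\tau<36$ it follows from $tw(C_\pi)\ge1$. If $tw(G)+1\ge\sqrt\tau$, it follows from Lemma 1. In the remaining case, Lemma 6 gives $\nu\ge\sqrt\tau-3\ge\sqrt\tau/2$, and we apply Lemma 7. □

### Other divorcing trees

Parent divorcing may use any binary tree in place of a chain. Suppose that the leaves of each tree, from left to right, are the parents in the order $\pi$, and let $G'$ be the resulting graph.

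Delete the moralization edges and subdivide the edge at the $j$-th leaf of each tree by $e_j$. Assign to $e_j$ the tree path from $e_j$ to $e_{j+1}$, and assign to the last such node only itself. Each tree node lies on at most three of these paths. In a tree decomposition, replace each tree node outside $U$ by the nodes $e_j$ whose paths contain it. This gives a tree decomposition of $C_\pi$, so
$$tw(C_\pi)\le3\,tw(G')+2 .$$
Thus all our lower bounds hold for $G'$ with smaller constants, even if the trees are chosen after $\pi$ is known.

## 4 Examples

### Networks attaining the bounds

A random order can be better than the worst one because a long sequence of gates is likely to contain one gate whose order is unusually good.

There is a constant $h\in(0,1]$ such that, for every even $K\ge4$, some simple cubic graph $\Gamma$ on $K$ nodes has at least $h|A|$ edges leaving every set $A$ of at most $K/2$ nodes. For large $K$ this follows from [2]. For bounded $K$, any connected cubic graph will do.

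**Definition 8.** Let $\ell\ge1$ and $L=2\ell4^\ell$. Obtain $\Gamma'$ from $\Gamma$ by replacing each edge by a path with $L$ inner nodes. The bottom nodes of the BN2O graph $G(K,\ell)$ are the nodes of $\Gamma'$. For each edge of $\Gamma'$ there are $\ell$ top nodes, indexed $1,\dots,\ell$, whose children are the two ends of that edge.

This graph has $3K\ell(L+1)$ edges.

**Lemma 8.** *In both modes, $G(K,\ell)$ satisfies $T=O(K\ell)$, and a random order satisfies $\mathbb E\,tw(G_\pi)=O(K+\ell)$.*

*Proof.* Orient one of the subdivided edges. Call an inner node a *bottleneck* if the $\ell$ parents it shares with its predecessor all precede its other $\ell$ parents. This has probability $1/\binom{2\ell}{\ell}\ge4^{-\ell}$. Taking every second inner node gives $\ell4^\ell$ nodes with disjoint parent sets, whose orders are independent in both modes. So the probability of having no bottleneck is at most $\exp(-\ell)$.

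If there is a bottleneck, delete the $\ell$-th node of its chain from $C_\pi$. Otherwise delete the $\ell$ top nodes belonging to one edge of the path. Either deletion cuts the connection along this path. Do this for all $3K/2$ edges of $\Gamma$. At most $3K\ell/2$ nodes are deleted, and their expected number is at most
$$\tfrac32K\bigl(1+\ell\exp(-\ell)\bigr)\le3K .$$

For a node of $\Gamma$, consider the subtree of $\Gamma'$ formed by that node and the inner nodes of its three paths. Give each node $v$ of this subtree the bag consisting of $pa(v)$ and the chain of $v$. These bags have size at most $6\ell$ and decompose the subgraph induced by their union. Each remaining component of $C_\pi$ lies in one such subgraph. Adding the deleted nodes to all bags and applying Lemma 1 proves both statements. □

**Lemma 9.** *In both modes, $G(K,\ell)$ satisfies $T=\Omega(K\ell)$.*

*Proof.* Sort the top nodes by their indices, breaking ties arbitrarily. The induced parent order is available in both modes. Each chain then consists of $\ell$ consecutive blocks. Contracting the blocks and suppressing the top nodes gives the Cartesian product $H$ of $\Gamma'$ and a path on $\ell$ nodes. Call the copies of $\Gamma'$ *layers* and the copies of the path *columns*.

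Put $\delta=h/1000$, and delete any set $Z$ of at most $\delta K\ell$ nodes from $H$. At least $0.9\ell$ layers contain at most $10\delta K$ nodes of $Z$. Call these layers *good*. In a good layer, call an edge of $\Gamma$ *intact* if its path, including the ends, avoids $Z$. At most $0.03hK$ edges are not intact.

The intact edges form a component with more than $K/2$ nodes of $\Gamma$, since otherwise at least $hK/2$ edges would join different components. By expansion, this large component misses at most $0.03K$ nodes. It therefore contains all but at most $0.12K$ edges of $\Gamma$.

At most $|Z|/L\le\delta K$ edges of $\Gamma$ have a node of $Z$ in each of their inner columns. Since $0.24K+\delta K<3K/2$, the large components of any two good layers share an edge with an inner column that avoids $Z$. They are thus connected in $H-Z$.

Consequently, one component of $H-Z$ contains at least $0.9\cdot0.97\,K\ell>K\ell/2$ of the $K\ell$ copies of nodes of $\Gamma$. Lemma 2 gives $tw(H)+1>\delta K\ell$. Since $T\ge\max\{1,tw(H)\}$, we obtain $T\ge\delta K\ell/2$. □

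**Theorem 5.** *For all integers $1\le t\le n$ there is a BN2O graph with $N=\Theta(n)$ such that, in both modes, $T=\Theta(t)$ and a random order satisfies*
$$\mathbb E\,tw(G_\pi)=O\!\left(\frac{t}{\ln(2+n/t)}+\sqrt t\right).$$

*Proof.* Put
$$\ell=\max\bigl\{1,\min\{\lfloor\sqrt t\rfloor,\lfloor\log_8(n/t)\rfloor\}\bigr\},$$
and choose an even $K\ge4$ with $t/\ell\le K\le t/\ell+4$. Then $K\ell=\Theta(t)$ and $L\le8^\ell\le8n/t$, so $G(K,\ell)$ has $O(n)$ edges. Add $n$ disjoint edges, which do not affect the treewidths. Lemmas 8 and 9 give $T=\Theta(t)$ and $\mathbb E\,tw(G_\pi)=O(t/\ell+\ell)$, which is the stated bound. □

In the separate mode, this matches the larger of the bounds in Corollary 1 and Theorem 4. In the common mode, it matches Corollary 1 when $n\le t2^{\sqrt t}$.

### Randomly generated networks

Consider a network with $x$ top nodes and $y$ bottom nodes, where each bottom node independently chooses a uniformly random set of $d$ parents, $2\le d\le x$.

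**Proposition 1.** *There is an absolute constant $C$ such that, if $yd\ge Cx$, then in the separate mode $tw(G_\pi)\ge cx$ with probability at least $1-2\exp(-cx)$ over the network and the random order.*

*Proof.* Keep only $y'=\lceil Cx/d\rceil$ bottom nodes, and call the resulting graph $G'$. It has at most $(C+1)x$ edges. We claim that, with probability at least $1-\exp(-x)$, the graph $G'-R-f$ has a component with more than $3x/4$ top nodes for every bottom node $f$ and every $R\subseteq U$ with $|R|\le x/20$.

If the claim fails for $R$ and $f$, grouping the components divides $U\setminus R$ into sets $A$ and $B$, each of size at least $x/5$, such that every bottom node other than $f$ misses $A$ or misses $B$. For fixed $A$ and $B$, one bottom node does so with probability at most
$$\min\{0.92,\ 2\cdot0.8^d\}\le0.99^d ,$$
where the first bound uses only two of its parents. The failure probability is therefore at most $3^x\,y'\,0.99^{(C-1)x}$. This is at most $\exp(-x)$ for sufficiently large $C$.

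Suppose that the claim holds and that $S$ is admissible with $|S|\le x/20$. By (∗), the large component of $G'-(S\cap U)$ contains at most one node of $S$. Hence $G'-S$ still has a component with more than $3x/4$ top nodes. Taking all nonisolated top nodes as $X$, we see that the sweep number of $G'$ exceeds $x/20$. Apply Theorem 3 to $G'$, whose PD graph is a subgraph of $G_\pi$. □

In comparison, the BROD graph has treewidth at most $y$ [12, Proposition 1]. Every common order gives treewidth $O(y)$ by Theorem 1, since $V$ is admissible in the common mode and is $X$-balanced for $|X|\ge2$. For $y=\lceil Cx/d\rceil$, separately shuffled parent lists thus give a treewidth larger by a factor $\Omega(d)$ than either ROD or consistently sorted lists.

## 5 Conclusions

The treewidth of the BROD graph describes parent divorcing under a well-chosen order. Under a random order, the treewidth is with high probability within a logarithmic factor of the worst case, on every network. For separate orders, the least possible expected treewidth, given $N$ and $T$ up to constant factors, is
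$$\Theta\!\left(\frac{T}{\ln(2+N/T)}+\sqrt T\right).$$
For a common order we have determined it when $N\le T2^{\sqrt T}$.

We do not know whether the square-root bound holds in the common mode, or whether $T$ is always within a constant factor of the sweep number. Our constants are not optimized, and the bounds give no numerical prediction for networks as small as those tested in [12].
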